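# Fair Routing in Equilibrium: One Path versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of routes from a single source to $k$ terminals in a directed network where congestion control determines the rates. The designer chooses only the paths, and the connections then receive the exact max-min fair allocation for those paths. We compare the outcome with the fairest fractional flow, in which connection $i$ may use any number of paths and receives its *fair share* $f_i$.

We show that a second path changes the answer from a polynomial to a constant. For networks with integer capacities, we give a polynomial-time algorithm that assigns at most two paths to each connection. When fairness is applied to the connections' total rates, every connection $i$ receives a constant fraction of $\min(f_i,1)$. With one path per connection, there are integer-capacity networks with all $f_i\le 1$ in which every routing loses a factor of $\Omega(k^{1/6})$. It is also NP-hard to approximate the fairest single-path routing coordinate-wise to within $k^{1/6-\varepsilon}$. Both lower bounds hold when all but three edges have unit capacity.

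We also show that one path gives the optimal factor of 2 in symmetric unit-capacity networks, and that no fixed number of paths gives a constant factor when capacities are arbitrary numbers of size at least 1.

## 1 Introduction

**Routing under congestion control.** In many networks, routes and rates are chosen by different mechanisms. A routing algorithm selects paths, and a congestion control protocol then divides the bandwidth on them. The standard model for the second step is *max-min fairness* [2]. A routing algorithm therefore cannot tell a connection to send less. It can hold a connection back only by sending it through a saturated link.

When the connections have a common source and may be split without limit, Megiddo [11] showed that the fairest flow is also a maximum flow. Kleinberg, Rabani, and Tardos [8] asked how much of its fairness can be retained with one path per connection. For unit capacities they obtained a factor of 2, but their rates are only approximately max-min fair on the chosen paths. They left open whether a good approximation is possible with the rates that the network actually enforces.

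Other work addresses parts of this question. Flows with prescribed demands can be rounded to one path or a few paths [1, 3, 9], but the resulting rates need not be in equilibrium. Wang, Tan, Xu, and Tang [13] bound the loss in aggregate utility caused by single paths, as well as the total number of extra paths in an optimal solution. Harks, Hoefer, Schewior, and Skopalik [6] study selfish path selection under exact max-min fairness, and bound its throughput. Key, Massoulié, and Towsley [7] show the benefit of coordinating rates over several randomly chosen paths. Ferreira, Atre, Sherry, and Sobrinho [4] show that the fairest single-path routing in a Clos network can starve a connection. Our concern is a worst-case guarantee for every connection, and our lower bounds apply to every choice of paths.

**Formulating the problem: Equilibria and fair shares.** Let $G=(V,E)$ be a directed graph with capacities $c_e\ge 1$, a source $s$, and terminals $t_1,\dots,t_k\ne s$ reachable from $s$. We allow parallel edges and several terminals at one node. A *$p$-path routing* gives each connection $i$ between one and $p$ paths from $s$ to $t_i$. A vector $r\ge 0$ is *feasible* for the routing if each $r_i$ can be divided among the paths of $i$ so that no capacity is exceeded.

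We write $r'\preceq r$ if the entries of $r$, sorted in non-decreasing order, are lexicographically at least those of $r'$. Every non-empty compact convex set has a unique *fairest* vector in this order. The network enforces the following condition.

> (†) The rates are given by the fairest vector that is feasible for the routing.

We call this vector the *equilibrium* of the routing. It can be computed in polynomial time by a sequence of linear programs [12]. For $p=1$, (†) is the condition of [8]. For $p>1$ it models coordinated multipath control: fairness applies to total rates, and the designer does not control the division among paths. When all paths are available, the equilibrium is Megiddo's vector $f$ of *fair shares*.

As in [8], $r$ is a *coordinate-wise $\rho$-approximation* to $r^*$ if, for every $j$, the $j^{\rm th}$ smallest entry of $r$ is at least $1/\rho$ times the $j^{\rm th}$ smallest entry of $r^*$. Our lower bounds hold for this notion. Our algorithms give the stronger guarantee that compares each connection with its own fair share.

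**Summary of results: Two paths.** Our main result is a polynomial-time algorithm for arbitrary directed graphs with integer capacities. It finds a 2-path routing whose equilibrium satisfies
$$r_i\ \ge\ \min(f_i,1)/4096\qquad\text{for every } i.$$
At least four fifths of the connections receive only one path. We have not tried to optimize the constant. The truncation has no effect when fair shares are at most one unit of capacity, as the rates are in [8].

The difficulty is that rounding errors do not stay local. If slow connections lose a little bandwidth on many edges, other slow connections expand, and their combined gain may come out of one fast connection. Our algorithm therefore makes no rounding error on the slow connections. Like the algorithm of [8], it works toward the source through nested cuts, using paths whose widths are powers of two. It packs the slow connections into these paths exactly, cutting a connection in two where necessary, as in McNaughton's wrap-around rule [10]. A connection may cross $\log k$ cuts but can be divided only once, and the equilibrium may later move its traffic between its two paths. The main step is a packing lemma that keeps enough undivided connections on every edge despite these changes.

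The assumption on capacities cannot be dropped. For each fixed $p$, there are networks with non-integer capacities $c_e\ge1$ and all $f_i\le 1$ in which every $p$-path routing loses a factor of $\Omega(\sqrt{\log k})$.

**Summary of results: One path.** The second path cannot be dropped either. We construct integer-capacity networks, with all but three capacities equal to 1 and all $f_i\le1$, in which every single-path equilibrium is a factor of $\Omega(k^{1/6})$ from $f$. The algorithm of [8], applied to parallel unit copies of the edges, finds a feasible single-path allocation within a factor of 2 on these networks. Thus the loss is caused by (†). The same construction shows that a coordinate-wise $k^{1/6-\varepsilon}$-approximation to the fairest *single-path* routing is NP-hard to find.

In contrast, suppose all capacities are 1 and the network is *symmetric*: its edges come in opposite pairs, as with full-duplex links. Then we find a single-path routing whose equilibrium satisfies $r_i\ge\min(f_i,1)/2$ for every $i$, and the factor 2 is best possible.

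The question of [8] thus has a positive answer for symmetric unit-capacity networks, and a negative coordinate-wise answer for directed networks once three larger capacities are allowed. We do not settle whether one path gives a constant factor in every directed network with all capacities equal to 1.

**Organization.** Section 2 gives the properties of equilibria and cuts that we need. Section 3 develops the two-path algorithm, and Section 4 treats symmetric networks. Section 5 proves the lower bounds, and uses only Lemma 2.1 from the earlier sections.

## 2 Equilibria and Layers

### Two Properties of Equilibria

Since all capacities are at least 1, every equilibrium gives each connection a rate of at least $1/k$. We begin with the familiar bottleneck condition.

**Lemma 2.1** *Fix an equilibrium $r$ and a feasible division of it among the paths. Every path of connection $i$ has a* bottleneck: *a saturated edge on which every connection sending positive flow has rate at most $r_i$.*

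*Proof.* Otherwise each saturated edge of the path carries flow of a connection with larger rate. Decreasing these flows slightly lets us increase $r_i$, and gives a fairer vector. ■

Write $r\wedge\lambda$ for the vector with entries $\min(r_i,\lambda)$. By considering the first position at which two sorted vectors differ, we see that $r'\preceq r$ implies $r'\wedge\lambda\preceq r\wedge\lambda$. The next lemma says when we can add connections and constraints without changing the small rates.

**Lemma 2.2** *Let $I\subseteq I'$, and let $\mathcal R\subseteq\mathbb R_+^I$ and $\mathcal R'\subseteq\mathbb R_+^{I'}$ be compact convex sets with fairest vectors $r$ and $r'$. Suppose that $\mathcal R'$ is closed under decreasing coordinates, and that the restriction to $I$ of each vector in $\mathcal R'$ lies in $\mathcal R$. Let $x$ equal $r\wedge\lambda$ on $I$ and $\lambda$ on $I'\setminus I$. If $x\in\mathcal R'$, then $r'\wedge\lambda=x$.*

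*Proof.* Let $\mathcal Z$ be the set of vectors in $\mathcal R'$ with all entries at most $\lambda$. For $z\in\mathcal Z$ we have $z|_I\preceq r$, and hence $z|_I\preceq r\wedge\lambda$. The other entries of $z$ are at most $\lambda$, so $z\preceq x$. Thus $x$ is the unique fairest vector of the compact convex set $\mathcal Z$. On the other hand, $x\preceq r'$ gives $x\preceq r'\wedge\lambda$, and $r'\wedge\lambda\in\mathcal Z$. ■

### The Layers of the Fairest Flow

Assume now that the capacities are integers. Let $g$ be an acyclic flow that delivers $f_i$ to each terminal $t_i$. Fix thresholds $\theta_0<\theta_1<\dots<\theta_L=1$, each the reciprocal of an integer, with $\theta_0\le1/k$. For $\ell\le L$, let $U_\ell$ be the set of nodes from which some terminal with $f_i<\theta_\ell$ can be reached in the residual graph of $g$. Let $U_{L+1}=V\setminus\{s\}$. The following structure goes back to Megiddo [11].

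**Lemma 2.3** *We have $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_{L+1}$. For $\ell\le L$, terminal $t_i$ lies in $U_\ell$ if and only if $f_i<\theta_\ell$. Moreover, $g$ saturates all edges entering $U_\ell$ and is zero on all edges leaving it.*

*Proof.* Suppose a residual path leads to a terminal with $f_i<\theta_\ell$, either from $s$ or from a terminal with $f_j\ge\theta_\ell$. Sending a little flow along it gives a vector fairer than $f$, which is impossible. The statement about edges holds because no residual edge enters $U_\ell$. Finally, $U_0$ is empty since all $f_i\ge1/k$. ■

We discard the edges on which $g$ is zero. The remaining graph is acyclic, and no edge leaves any $U_\ell$. We call $U_{\ell+1}\setminus U_\ell$ *layer $\ell$*. Let $G_\ell$ consist of the edges that enter $U_\ell$ or have their head in layer $\ell$. We view $G_\ell$ as a flow network by merging all nodes outside $U_{\ell+1}$ into a source, and giving each edge that enters $U_\ell$ its own sink.

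**Lemma 2.4** *There is a collection of paths in $G_\ell$, each starting with an edge that enters $U_{\ell+1}$, with the following properties.*

(i) *One path ends at each terminal of layer $\ell$.*

(ii) *For each edge $e$ entering $U_\ell$, exactly $c_e/\theta_\ell$ paths end with $e$.*

(iii) *Every edge $e$ lies on at most $c_e/\theta_\ell$ paths.*

*Proof.* In $G_\ell$, the flow $g/\theta_\ell$ delivers at least one unit to each terminal of layer $\ell$, and $c_e/\theta_\ell$ units through each edge $e$ entering $U_\ell$. The capacities $c_e/\theta_\ell$ are integers, so an integral flow meets these demands. Decompose it into paths. ■

We call these paths *slots*. If each slot carries at most $\theta_\ell$ units of flow, then no capacity in $G_\ell$ is exceeded. There are at most $k$ slots, since the capacity entering $U_\ell$ equals $\sum_{t_i\in U_\ell}f_i$.

## 3 Fair Routing on Two Paths

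Throughout this section the capacities are integers. We set
$$K=2048,\qquad \phi_j=\frac{j}{3(j+1)},\qquad m_j=12(j+1)(j+2)\qquad(j\ge0).$$
Note that $\phi_0=0$, $\phi_j<1/3$, and $\phi_{j+1}=\phi_j+4/m_j$.

### Packing Items into Slots

We first solve the packing problem that arises on one edge of a cut. Fix $\lambda>0$. There are three kinds of *items*.

- A *large item* has size exactly $\lambda$.
- A *whole item of age $j$* has size in $[2^{-j-1}\lambda,\,2^{-j}\lambda)$.
- A *piece of age $j$* has size in $[0,\,2^{-j}\lambda)$.

We may *cut* a whole item into two pieces of the same age and the same total size. Large items and pieces may not be cut. We want to pack the items into bins with no spare capacity, while keeping the pieces a minority of each age in each bin. We count pieces by number, since their sizes will later change in ways we do not control.

Let $\mu_j=m_j2^{-j}\lambda$. We show first that the items of one age can be divided in any way we like, provided no portion is smaller than $\mu_j$.

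**Lemma 3.1** *Consider a set of items of age $j$, at most a $\phi_j$ fraction of which are pieces. Write their total size as a sum of numbers, each at least $\mu_j$. By cutting whole items, we can divide the set into portions of exactly these sizes, so that at most a $\phi_{j+1}$ fraction of the items in each portion are pieces.*

*Proof.* Let $x=2^{-j}\lambda$, and suppose $a$ of the $n$ items are pieces. Lay the items end to end in a row, with pieces at the positions $i$ for which $\lfloor ia/n\rfloor>\lfloor (i-1)a/n\rfloor$. Any $b$ consecutive positions contain fewer than $\phi_jb+1$ pieces. In particular, any three consecutive positions contain at most one.

Mark the points at which the row is to be divided. They are at distance at least $m_jx\ge24x$ from one another and from the ends. Suppose a mark lies strictly inside a piece. The next two items are whole, and their total size is at least $x$, which exceeds the size of the piece. Move the piece behind these two items. The mark now lies inside one of them or between them. The triples rearranged for different marks are disjoint.

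Now cut each whole item that has a mark in its interior, and divide the row at the marks. A piece of size zero lying at a mark goes to the left.

Consider a portion with $b$ items. Each item is smaller than $x$, so $b\ge m_j$. These items come from at most $b+2$ consecutive positions of the original row, since a rearrangement skips at most one position at each end. Hence fewer than $\phi_j(b+2)+1$ of them were already pieces, and at most two are new pieces. The total is at most $\phi_jb+4\le\phi_{j+1}b$. ■

It remains to fill the bins without creating a small portion of any age.

**Lemma 3.2** *Consider a finite set of items of total size at most $qK\lambda$, where $q$ is a positive integer. Suppose that, for each $j$, at most a $\phi_j$ fraction of the items of age $j$ are pieces. In polynomial time we can cut whole items and pack everything into $q$ bins of size $K\lambda$, so that in each bin at most a $\phi_{j+1}$ fraction of the items of age $j$ are pieces.*

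*Proof.* We assign the large items to bins, and decide what volume of each age goes in each bin. Each age will either go entirely into one bin, or be divided into portions of size at least $\mu_j$. Lemma 3.1 then completes the packing.

Let $R_j=2\sum_{i\ge j}\mu_i$. From $\sum_{j\ge0}(j+1)(j+2)2^{-j}=16$ and $\sum_{j\ge0}(j+1)^2(j+2)2^{-j}=64$ we get
$$R_0=384\lambda,\qquad \sum_{j\ge0}R_j=1536\lambda .$$

We fill the bins one at a time. If everything that remains fits in the current bin, we put it there and stop. If at least $K$ large items remain, we fill the bin with $K$ of them. Otherwise we put in as many large items as we can, up to $K-384$. This leaves room at least $R_0$ in the bin, and fewer than 384 large items outside it.

We then scan the ages $j=0,1,2,\dots$, up to the largest age present. Let $v$ be the unassigned volume of age $j$, and let $z$ be the room in the bin when we reach $j$. We maintain $z\ge R_j$. There are three cases.

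(a) If $v\le z-R_{j+1}$, put all of $v$ in the bin.

(b) If $v\ge z+\mu_j$, put volume $z$ in the bin. The bin is full, and we go on to the next bin.

(c) Otherwise put volume $z-R_{j+1}-\mu_j$ in the bin. This is at least $\mu_j$. The volume of age $j$ left over lies between $\mu_j$ and $R_{j+1}+2\mu_j=R_j$.

Cases (a) and (c) leave room at least $R_{j+1}$. In cases (b) and (c), both the portion used and the volume left over are at least $\mu_j$, as required.

As long as every bin is filled completely, the unassigned volume is at most the capacity of the unused bins. Suppose a scan ends without filling its bin. The volume remaining before this bin was opened exceeded $K\lambda$, so at least one more bin is available. The volume remaining now is at most
$$384\lambda+\sum_jR_j=1920\lambda\le K\lambda,$$
and so it fits in that bin. ■

### Constructing the Paths

Let $L=\lceil\log_2k\rceil$, and take the layers given by $\theta_\ell=2^{\ell-L}$. Let $\lambda_\ell=2^{\ell-L}/K$ for $0\le\ell\le L+1$. We build the paths backward from the terminals, in stages $\ell=0,1,\dots,L$.

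Before stage $\ell$, each terminal in $U_\ell$ has one or two *partial paths*, each running from an edge that enters $U_\ell$ to the terminal. Two partial paths of a connection may coincide; we still count them as two. Let $r$ be the fairest vector feasible for these partial paths. Call connection $i$ *frozen* if $r_i<\lambda_\ell$, and give it age $j$ if $2^{-j-1}\lambda_\ell\le r_i<2^{-j}\lambda_\ell$. We maintain three properties.

(I) A connection in layer $\ell'<\ell$ has $r_i\ge\lambda_{\ell'}$.

(II) Every connection with two partial paths is frozen.

(III) Fix an edge $e$ entering $U_\ell$ and an age $j$. Of the partial paths that start with $e$ and belong to connections of age $j$, at most a $\phi_j$ fraction belong to connections with two paths.

Stage $\ell$ proceeds as follows.

1. Compute $r$ and a feasible division of it among the partial paths.
2. Make one item for each partial path. A connection that is not frozen gives a large item, of size $\lambda_\ell$. A frozen connection with one path gives a whole item of size $r_i$. A connection with two paths gives two pieces, whose sizes are the flows on those paths.
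3. For each edge $e$ entering $U_\ell$, apply Lemma 3.2 with $\lambda=\lambda_\ell$ to the items whose paths start with $e$. The bins are the $c_e/\theta_\ell$ slots that end with $e$.
4. Extend each partial path backward along the slot that holds its item. If its item was cut, make two copies of the path and extend one for each piece.
5. Give each terminal of layer $\ell$ its own slot as its partial path.

The items on $e$ have total size at most $c_e$, and $\theta_\ell=K\lambda_\ell$. Together with (III), this shows that Lemma 3.2 applies in step 3.

### The Approximation Guarantee

**Lemma 3.3** *Properties* (I)–(III) *hold for $\ell=0,1,\dots,L+1$.*

*Proof.* They are vacuous for $\ell=0$. Assume they hold before stage $\ell$, and let $r'$ be the fairest vector for the partial paths produced by the stage.

Send flow on each new partial path equal to the size of its item, and send $\lambda_\ell$ to each terminal of layer $\ell$. Each slot carries at most $\theta_\ell$, and no load inside $U_\ell$ has increased. So the vector that equals $r\wedge\lambda_\ell$ on the old connections and $\lambda_\ell$ on the new ones is feasible. Also, every new path of an old connection extends one of its old paths. Hence any feasible vector for the new paths restricts to a feasible vector for the old ones.

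By Lemma 2.2, every frozen connection has $r'_i=r_i$, and every other connection has $r'_i\ge\lambda_\ell$. This gives (I). It also gives (II), since only frozen connections were cut.

As $\lambda_{\ell+1}=2\lambda_\ell$, the connections that now have age $j+1$ are exactly those that had age $j$. The partial paths starting with an edge that enters $U_{\ell+1}$ are the contents of the slots starting with that edge. In each such slot, at most a $\phi_{j+1}$ fraction of the items of former age $j$ are pieces, and so the same is true of their union. The connections that now have age 0 were not frozen before, and each has one path. This proves (III). ■

**Theorem 3.4** *In every single-source network with integer capacities, one can find in polynomial time a 2-path routing whose equilibrium satisfies $r_i\ge\min(f_i,1)/4096$ for all $i$. At most one fifth of the connections have two paths.*

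*Proof.* After stage $L$, all partial paths start at $s$, so $r$ is the equilibrium of a routing. A terminal in layer $\ell$ has $\min(f_i,1)<2\theta_\ell=4096\lambda_\ell$, and the guarantee follows from (I). By (II) and (III), at most one third of all paths belong to connections with two paths. These are therefore at most one fifth of the connections.

There are $O(\log k)$ stages. Each requires an integral flow computation, an equilibrium computation, and the packing of at most $2k$ items. The rates are recomputed from the paths in each stage, so their bit lengths do not accumulate. ■

The same vector results if the network divides each connection in a fixed ratio, provided we choose the ratios that realize $r$. Fixing them shrinks the feasible set without removing $r$.

## 4 Single Paths in Symmetric Networks

In a symmetric unit-capacity network, the backward edges of a residual graph are present in the network itself. We use them to keep the terminals of each layer apart from the traffic passing through that layer.

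**Theorem 4.1** *In every symmetric single-source network with unit capacities, one can find in polynomial time a single-path routing whose equilibrium satisfies*
$$r_i\ \ge\ 1/\lceil 1/f_i\rceil\ \ge\ \min(f_i,1)/2\qquad\text{for all } i.$$
*No constant smaller than 2 is possible.*

*Proof.* Take the thresholds $1/k,1/(k-1),\dots,1$. A terminal $t_i$ in layer $\ell$ then has $\theta_\ell=1/\lceil1/f_i\rceil$. By flow integrality, $G_\ell$ has edge-disjoint paths from its source, one ending with each edge that enters $U_\ell$. Call them the *lines* of layer $\ell$.

Let $H_\ell$ consist of the edges of $G_\ell$ that lie on no line of layer $\ell$, and the opposites of the line edges that have both ends in layer $\ell$. These opposite edges exist by symmetry. Since $g$ is acyclic, they are among the edges we discarded, and no line uses them.

Subtract the lines from $g$ in $G_\ell$. The difference is a flow in the residual graph of the lines. It is zero on the edges entering $U_\ell$, and it delivers $f_i\ge\theta_\ell$ to each terminal of layer $\ell$. After its cycles are removed, it lies in $H_\ell$. By integrality, we can therefore give each of these terminals a path in $H_\ell$, with at most $1/\theta_\ell$ paths on any edge. Extend each such path back to $s$ along the lines of layers $\ell+1,\dots,L$.

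An edge of $H_\ell$ carries only connections of layer $\ell$. If a path in $H_\ell$ starts with $e$, then each edge of its extension carries exactly the connections that use $e$. Thus every edge used by a connection of layer $\ell$ carries at most $1/\theta_\ell$ connections. Lemma 2.1 gives $r_i\ge\theta_\ell$.

For the last statement, place $N+1$ terminals at a node joined to $s$ by $N$ parallel links. Every fair share is $N/(N+1)$, while some two connections must share an edge. ■

## 5 Lower Bounds and Hardness of Approximation

Our constructions have two parts. The first starves three terminals whenever a total of one unit of capacity is wasted in the rest of the network. The second forces many small amounts of waste. A coordinate-wise approximation may compensate for a starved terminal by raising the rate of another, so we must rule this out as well.

Fix a positive integer $\rho$, and let $\beta=1/(3\rho)$ and $\gamma=1/(8\rho^2)$.

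### The Trunk

For a positive integer $M$, the *trunk* is a path $s,y,u,w$ with capacities
$$c_{sy}=4\rho M+2M+1,\qquad c_{yu}=4\rho M+1,\qquad c_{uw}=4\rho M.$$
There are also $3M$ unit edges from $y$ to new leaves. We place three kinds of terminals, each with a *target* rate.

- At $w$ there are $32\rho^2M$ *bulk* terminals, with target $1/(8\rho)$.
- At each leaf there are $4\rho$ *guards*, with target $1/(4\rho)$.
- At $y$ there are three *witnesses*, with target $1/3$.

The rest of the network meets this part only at $s$ and through *side edges* into $u$. The side edges have total capacity $M$. If they are saturated, the targets exactly saturate $(s,y)$, $(u,w)$, and the leaf edges.

**Lemma 5.1** *Consider the equilibrium of a routing with any number of paths per connection, and suppose every bulk terminal has rate at least $\gamma$. Then all bulk terminals and guards have rate less than $\beta$. If some witness has rate at least $\beta$, then the side edges carry more than $M-1$ units of flow.*

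*Proof.* At most $M/\gamma=8\rho^2M$ bulk terminals have no path through $y$. So at least $24\rho^2M$ of them have the trunk as a path, and one of these has rate at most $c_{uw}/(24\rho^2M)=1/(6\rho)$. Consider its bottleneck on the trunk.

The edge $(y,u)$ is never saturated. If the bottleneck were $(s,y)$, then all guards and witnesses would have rate at most $1/(6\rho)$. The load on $(s,y)$ would then be at most
$$4\rho M+\frac{12\rho M+3}{6\rho}<c_{sy}.$$
Hence the bottleneck is $(u,w)$. This edge is therefore saturated, and all bulk rates are at most $1/(6\rho)<\beta$. The guards at a leaf have the same unique path, so their rates are equal and at most $1/(4\rho)<\beta$.

If a witness has rate at least $\beta$, then $(s,y)$ is not a bottleneck for any guard. All leaf edges are then saturated, and the bulk flow through $y$ is at most $4\rho M-M+1-\beta$. The rest of the $4\rho M$ units on $(u,w)$ arrive on the side edges. ■

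### The Price of a Single Path

Let $X$ be a set of $3m$ elements, where $m\le\rho$. Let $\mathcal S$ be a family of $q$ subsets of $X$, each of size at most three. Put
$$n=16\rho^2,\qquad J=6\rho(n+1)+1.$$
We attach to the trunk $6\rho$ copies of the following network, all of whose edges have unit capacity.

There is a node $z$, with $m$ parallel edges from $s$. For each element of $X$ there is a node holding one *element terminal*, with target $1/3$. For each $S\in\mathcal S$ there is a *pipe*, with nodes $v_1,\dots,v_{2J}$ and $d_1,\dots,d_{2J}$. Writing $v_0=z$, the pipe has the following edges.

- For $1\le j\le2J$, there are edges $(s,v_j)$, $(v_{j-1},d_j)$, and $(v_j,d_j)$.
- For odd $j$, there is a side edge $(d_j,u)$.
- For even $j$, there is an edge from $d_j$ to a new leaf. This leaf holds a *group* of $n_j$ terminals, called *pacers*, with target $1/n_j$. The sizes $n_2,n_4,\dots$ alternate between $n$ and $n+1$.
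- There is an edge from $v_{2J}$ to each element of $S$.

Thus $M=6\rho qJ$, and the number of terminals is $k=\Theta(q\rho^6)$. Only the three trunk edges have capacity different from 1. Let $f^*$ be the vector of targets.

A fractional flow can pass any part of a unit from $z$ to the elements of $S$, by shifting flow along the pipe. We will see that a single-path equilibrium must use nearly a full unit from $z$ to do so, or else waste capacity on the side edges.

**Lemma 5.2** *If $\mathcal S$ contains a partition of $X$, then $f^*$ is the vector of fair shares. If it contains a partition into triples, then $f^*$ is also the equilibrium of a single-path routing.*

*Proof.* Let $\alpha_S=|S|/3$ for the sets in the partition, and $\alpha_S=0$ for the others. In each pipe for $S$, let every $d_j$ draw $\alpha_S$ from $v_{j-1}$ and $1-\alpha_S$ from $v_j$. This leaves $\alpha_S$ at $v_{2J}$ for the elements of $S$. The side edges are saturated, so $f^*$ is feasible, and it saturates all edges out of $s$.

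No entry of $f^*$ can be raised without lowering an entry that is no larger. For a pacer, guard, or bulk terminal, this is because it shares its last edge equally with the other terminals at its node. For the remaining terminals, it is because $1/3$ is the largest target and the source is saturated. Hence $f^*$ is the fairest feasible vector.

If the partition consists of triples, then every $\alpha_S$ is 0 or 1. We obtain single paths by sending $8\rho$ bulk terminals over each side edge and the others along the trunk. The vector $f^*$ is feasible for these paths, so it is their equilibrium. ■

**Lemma 5.3** *If the equilibrium of some single-path routing is a coordinate-wise $\rho$-approximation to $f^*$, then $X$ is covered by at most $m$ sets of $\mathcal S$.*

*Proof.* We first show that every pacer has exactly its target rate, and that every other terminal has rate at least $\gamma$. All targets except those of the pacers are at least $\rho\gamma$. The approximation guarantee therefore gives
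$$\#\{\text{non-pacers with rate}<\gamma\}\ \le\ \#\{\text{pacers with rate}\ge\gamma\}.\tag{1}$$

Suppose the rates in the group at $d_j$ are not all $1/n_j$. Their minimum $a$ then satisfies $a<1/n_j\le\gamma/2$. Let $e$ be a bottleneck of a pacer with rate $a$. This edge carries more than $n_j$ connections, so it is $(s,v_{j-1})$ or $(s,v_j)$. No pacer of another group can use it. Hence it carries some number $b\ge1$ of non-pacers, all with rate at most $a$.

Let $h$ be the number of pacers in the group with rate at least $\gamma$. They do not use $e$. Since $e$ is saturated and the group has total rate at most 1,
$$(n_j-h+b)\,a\ \ge\ 1\ \ge\ (n_j-h)\,a+h\gamma.$$
It follows that $b\ge2h$, and so $b>h$. Different groups give different edges $e$, and each connection uses only one edge out of $s$. A group whose rates all equal $1/n_j$ contributes nothing to the right side of (1). So the existence of any group with other rates contradicts (1). All pacers therefore have their target rates, and both sides of (1) are zero.

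By Lemma 5.1, only element terminals and witnesses can have rate $\beta$ or more. The vector $f^*$ has one entry $1/3=\rho\beta$ for each of them, so all of them have rate at least $\beta$. By Lemma 5.1 again, the side edges have less than one unit of unused capacity. We fix one of the $6\rho$ copies in which the unused capacity is less than $1/(6\rho)=\beta/2$.

Consider a pipe in this copy that serves an element. Let $a_j$ be the flow on $(v_{j-1},d_j)$, and let $a_{2J+1}\ge\beta$ be the flow from $v_{2J}$ to the elements. Let $1-\delta_j$ be the flow leaving $d_j$. Then $\delta_j=0$ for even $j$, and $\sum_j\delta_j<\beta/2$. The capacity of $(s,v_j)$ gives
$$a_{j+1}\le a_j+\delta_j\qquad(1\le j\le2J).\tag{2}$$

We claim that $a_1>1-\beta$. If not, then (2) places every $a_j$ strictly between $\beta/2$ and $1-\beta/2$. It also bounds the total variation:
$$\sum_{j=1}^{2J}|a_{j+1}-a_j|\ \le\ 2\sum_j\delta_j+a_1-a_{2J+1}\ <\ 1.$$
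For even $j$, the value $a_j$ is a multiple of $1/n_j$. So two consecutive even-indexed values have the form $i/n$ and $i'/(n+1)$, in some order, with $\beta n/2<i<n-\beta n/2$. The integer $i(n+1)-i'n$ is congruent to $i$ modulo $n$, and so its absolute value exceeds $\beta n/2$. The two values therefore differ by more than $\beta/(2(n+1))=1/(J-1)$. There are $J-1$ such pairs, so the total variation exceeds 1. This contradiction proves the claim.

Each pipe that serves an element thus draws more than $1-\beta\ge m/(m+1)$ from $z$. As $z$ receives at most $m$ units, there are at most $m$ such pipes, and their sets cover $X$. ■

**Theorem 5.4** *Consider acyclic single-source networks with integer capacities, all but three of which equal 1.*

(i) *For infinitely many $k$, there is such a network with all $f_i\le1/3$ in which every single-path equilibrium has coordinate-wise approximation ratio $\Omega(k^{1/6})$ with respect to $f$.*

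(ii) *For each fixed $\varepsilon\in(0,1/6)$, it is NP-hard to find a single-path routing whose equilibrium is a coordinate-wise $k^{1/6-\varepsilon}$-approximation to that of the fairest single-path routing.*

*Proof.* For (i), take $m=1$ and let $\mathcal S$ consist of the three singletons. Then $f=f^*$ by Lemma 5.2, and no $\rho$-approximation exists by Lemma 5.3. Here $k=\Theta(\rho^6)$.

For (ii), we reduce from Exact Cover by 3-Sets, which is NP-complete [5]. Given an instance $(X,\mathcal S)$, choose $\rho\ge m$, polynomial in $m+q$, so that $k^{1/6-\varepsilon}\le\rho$. If an exact cover exists, the fairest single-path routing has equilibrium $f^*$, and an approximation algorithm must return a $\rho$-approximation to $f^*$. If no exact cover exists, Lemma 5.3 shows that no single-path routing gives such an approximation. We distinguish the two cases by computing the equilibrium of the returned routing. ■

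### Non-Integer Capacities

Finally we show that integrality cannot be replaced in Theorem 3.4 by the assumption that all capacities are at least 1, even if more paths are allowed.

**Theorem 5.5** *For each fixed $p$ and infinitely many $k$, there is a single-source network with rational capacities $c_e\ge1$ and all $f_i\le1/3$ in which every $p$-path equilibrium has coordinate-wise approximation ratio $\Omega(\sqrt{\log k})$ with respect to $f$.*

*Proof.* Let $P=192p\rho^2$ and $D=2^P+1$. A *ladder* consists of two paths from $s$ to $u$, each with $D$ edges. The $j^{\rm th}$ edge of the upper path has capacity $1+j/D$, and the $j^{\rm th}$ edge of the lower path has capacity $2-j/D$. A unit edge leads from each internal node of the lower path to the corresponding node of the upper path. A ladder can carry three units of flow.

Attach $2D$ ladders to the trunk, so that $M=6D$. The targets are the fair shares, by the argument of Lemma 5.2.

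Suppose some $p$-path equilibrium is a coordinate-wise $\rho$-approximation. Then all rates are at least $\gamma$, and three rates are at least $\beta$. By Lemma 5.1, these three belong to the witnesses, and the ladders carry more than $M-1$ units.

The bulk terminals have at most $32p\rho^2M=PD$ paths in all. So at least $D$ ladders are used by at most $P$ paths each. If one of these carried more than $3-1/D$ units, the flow on its $j^{\rm th}$ upper edge would lie in $(1+(j-1)/D,\ 1+j/D]$ for each $j$. These are $D$ distinct values, each a subset sum of at most $P$ path flows. This is impossible, since $D>2^P$.

Each of these $D$ ladders therefore wastes at least $1/D$, and the ladders carry at most $M-1$ units in total. This is a contradiction. Since $\log k=O(p\rho^2)$, the theorem follows. ■
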